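# Counting Without Counters: Depth-First Execution of Propositional Reactive Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the language KELPS of Kowalski and Sadri, each instance of a reactive rule whose antecedent becomes true starts a thread, which tries to make the consequent true. If threads keep their whole goal trees, then the runs in which every thread succeeds generate exactly the reactive models. Kowalski and Sadri suggest that the trees can instead be searched depth-first and stored as stacks. We ask which models are generated then.

We formalize the suggestion for propositional programs with difference constraints, retaining the freedom of a thread to postpone a goal. We show that successful depth-first runs simulate arbitrary counter nets on infinite words. Consequently, the set of generated models need not be Borel, and it is undecidable whether it contains every reactive model. Whether two logically equivalent programs generate the same models is $\Pi^1_2$-complete.

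Completeness becomes decidable if we remove any one of three ingredients: backtracking, plans without deadlines, or the requirement that threads succeed. Without backtracking, the generated models also have a simple declarative description.

## 1 Introduction

Depth-first search is a standard way of turning a logic into a programming language. It saves space, at the price of completeness. In a reactive language the price has an unusual form. The search performs actions that cannot be withdrawn, so the search strategy affects which histories can occur at all.

KELPS (Kowalski and Sadri 2016) provides a setting in which this price can be measured. Its programs consist of logical implications, whose antecedents describe the past and whose consequents offer alternative plans. Its operational semantics (OS) starts a thread for every true instance of an antecedent, and each thread grows a tree of partially solved plans. A run is *successful* if every thread eventually solves a plan. Kowalski and Sadri characterize the behaviour of this OS by a first-order property of models, called *reactivity*.

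In their Section 4, they remark that the trees can be searched depth-first and kept on stacks, and they warn that optimizations may change the models that are generated. They do not determine the effect of stacks, and we know of no later work that does.

Figure 1 shows the simplest effects. A thread that keeps its whole tree can go on crying wolf after help has come. A thread that keeps a stack can try again after a failure, but stops when it succeeds. A *committed* thread, which never backtracks, has only one try.

| | |
|---|---|
| Reactive rule: | *see-wolf(T)* → *cry-wolf(U)* ∧ *help-arrives(U+1)* ∧ *T < U* |
| External events: | *see-wolf(3), help-arrives(9)* |
| Tree, stack or committed: | *cry-wolf(8)* |
| Tree or stack only: | *cry-wolf(4), cry-wolf(6), cry-wolf(8)* |
| Tree only: | *cry-wolf(8), cry-wolf(10)* |

Fig. 1: Actions Generated by Successful Runs.

One might expect that a more careful definition of reactivity would capture the models generated with stacks. In this paper, we show that no first-order definition can do so, even for propositional programs. Stacks lie between trees and committed choice in the models that they generate, but they are much harder to analyze than either. Figure 2 summarizes the results. Its first row is due to Kowalski and Sadri.

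| A thread keeps | Models generated by successful runs | Are all reactive models generated? |
|---|---|---|
| a tree | first-order definable | always |
| a stack | $\Sigma^1_1$, and for some programs not Borel | undecidable |
| one clause | $\Pi^0_2$ | decidable, not primitive recursive |

Fig. 2: Propositional Programs with Difference Constraints.

The reason is that a run must attribute every action to some thread. We construct programs whose actions are completely predictable, but for which a consistent attribution amounts to an accepting computation of a given counter net. Pending goals serve as counters. Failed attempts, together with the need to succeed in the end, express the acceptance condition. The construction uses the freedom of a thread to postpone a goal, as in the original OS. It can be adapted to threads that must try their plans in textual order.

Sections 2 to 4 present the language and its semantics, and Section 5 states the results. Sections 6 and 7 discuss related and future work. Complete proofs are in the Appendix.

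## 2 Propositional KELPS

### 2.1 Vocabulary

There are finitely many *fluents*, *external events* and *actions*. Each is a predicate whose only argument is a timestamp, ranging over the natural numbers.

A *condition* is a Boolean combination of atoms that have the same variable as their timestamp. A condition consisting of one action atom is a *bare action*. We write $\mathit{any}(T)$ for a tautologous condition with timestamp $T$.

A *constraint* has the form $T\le U+c$, $T\le c$ or $c\le T$, where $c$ is an integer. A timestamp such as $T+2$ or $2$ abbreviates a new variable constrained to have that value. A *clause* is a finite conjunction of conditions and constraints.

### 2.2 Programs

***Definition.*** A *rule* has the form $\mathit{antecedent}\to \mathit{plan}_1\lor\dots\lor \mathit{plan}_n$, where:

- The antecedent is a clause, possibly *true*. Each of its variables is the timestamp of one of its conditions, and is universally quantified.
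- Each plan is a clause with at least one condition. Each of its variables that is not in the antecedent is the timestamp of one of its conditions, and is existentially quantified.
- The constraints of the antecedent and of a plan together imply that no timestamp of the plan is earlier than a timestamp of the antecedent.

***Definition.*** A *program* consists of finitely many rules, an initial set of fluents, and a *causal theory*. The causal theory determines the fluents at time $i+1$ from the fluents at $i$ and the external events and actions at $i+1$. It also has finitely many *preconditions*. Each forbids the conjunction of a condition at $T-1$ with a condition on the external events and actions at $T$.

Throughout the paper, "program" has this restricted meaning.

## 3 The Model-theoretic Semantics

An *interpretation* is a sequence $M=M_0M_1\dots$, where $M_i$ is the set of predicates true at time $i$. We require that $M_0$ is the initial set of fluents and that $M$ obeys the causal theory, including its preconditions. A *model* is an interpretation in which the rules are true. Interpretations are infinite words over a finite alphabet, and topological terms refer to the usual product topology.

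### 3.1 Timings, triggers and responses

During execution, some variables of a clause become *bound* to times.

***Definition.*** A *timing* of a clause is an assignment of times to its unbound variables that satisfies its constraints. The timing is *from* $i$ if it puts every condition at time $i$ or later. It is *true* in $M$ if it makes every condition true in $M$. A clause is *live at* $i$ if it has a timing from $i$.

***Definition.*** A *trigger* in $M$ is a rule together with a true timing of its antecedent. Its *time* is the largest time assigned, or 0 if the antecedent is *true*. Its *plans* are the plans of the rule, with the antecedent variables bound. A *response* to the trigger is one of its plans together with a true timing.

Only finitely many triggers have any given time. An interpretation is a model if and only if every trigger has a response.

### 3.2 Reactive models and covers

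***Definition.*** An action $a(i)$ is *supported* in $M$ if some trigger of time less than $i$ has a plan with a timing that puts a bare action $a$ at $i$, and makes true all conditions that it puts before $i$. A model is *reactive* if all its actions are supported.

The formal definition in (Kowalski and Sadri 2016) does not insist that *all* earlier conditions be true. Their informal account and step 3 of their OS do, and we follow these. The difference does not affect the programs in our lower bounds.

***Definition.*** A response *performs* $a(i)$ if it puts a bare action $a$ at $i$ and its trigger has time less than $i$. A *cover* of $M$ is a choice of one response for every trigger, such that every action of $M$ is performed by a chosen response.

## 4 The Operational Semantics

The OS applies two operations to a clause $C$ in cycle $i$.

**Reduction.** Take a timing of $C$ from $i$ that puts at least one condition at $i$, such that all the conditions it puts at $i$ are true at $i$. Bind their timestamps to $i$ and delete these conditions. The result is a *reduct*. It is *solved* if it has no conditions.

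**Selection.** Take a timing of $C$ from $i+1$ and a non-empty set of bare actions that it puts at $i+1$. Bind their timestamps to $i+1$. The result is an *attempt*. It *offers* its bare actions with timestamp $i+1$.

No other variables are bound by these operations. Both produce a clause that is live at $i+1$.

***Definition. The OS Cycle.*** Cycle $i\ge0$ has four steps.

1. Start a separate thread for each trigger of time $i$.
2. Let the threads perform reductions.
3. Let the threads make attempts.
4. Choose a subset of the offered actions that, together with the external events at $i+1$, satisfies the preconditions. Execute it and update the fluents.

Steps 2 and 3 depend on the *discipline*. The first discipline below is that of Kowalski and Sadri. The second is our formalization of their remark about stacks. As in Prolog, it keeps bindings until backtracking, and backtracks only on failure.

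***Definition. Tree discipline.*** A thread keeps a set of clauses, initially its plans. In step 2 it may add any reducts of these clauses. In step 3 it may make any attempts from them, and the attempts are not kept. It *succeeds* when it holds a solved clause, and it may continue afterwards.

***Definition. Stack discipline.*** A thread keeps a stack of clauses, initially empty. In step 2 it proceeds as follows.

- (a) If the stack is empty, push a plan that has not been pushed before. If there is none, the thread *fails* and halts.
- (b) Either push a reduct of the top clause or, provided that the top clause is live at $i+1$, *wait*. If neither is possible, the top clause *fails*: pop it and return to (a).

If the thread pushes a solved clause, it *succeeds* and halts. A thread that has not halted may, in step 3, push one attempt made from its top clause.

***Definition. Committed discipline.*** This is the stack discipline, except that a thread fails and halts as soon as a clause fails. Only the top clause needs to be stored.

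A run is *successful* if every thread succeeds. This is the criterion in the soundness theorem of Kowalski and Sadri. We write $\mathit{Tree}(P)$, $\mathit{Stack}(P)$ and $\mathit{Commit}(P)$ for the sets of interpretations generated by successful runs of a program $P$. A discipline is *complete* for $P$ if its set contains every reactive model of $P$.

It is convenient to fix $M$ in advance. A run that generates $M$ is then a choice of behaviour for each thread, with conditions evaluated in $M$, such that every action of $M$ is offered by some thread. The threads interact in no other way.

## 5 Relationships between the Disciplines and the Reactive Models

### 5.1 Trees and committed choice

The last assertion of the following theorem restates the results of Kowalski and Sadri in our setting. Figure 1 shows that both inclusions can be strict.

***Theorem 1.* Soundness.** For every program $P$, we have $\mathit{Commit}(P)\subseteq\mathit{Stack}(P)\subseteq\mathit{Tree}(P)$, and $\mathit{Tree}(P)$ is the set of reactive models.

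***Theorem 2.* Committed choice generates the models that have a cover.** An interpretation belongs to $\mathit{Commit}(P)$ if and only if it has a cover. A model has a cover if and only if, for every $n$, some choice of one response per trigger performs all its actions up to time $n$. Hence $\mathit{Commit}(P)$ is a $\Pi^0_2$ set, that is, a countable intersection of open sets.

### 5.2 Stacks and counter nets

***Definition.*** A *net* $A$ over an alphabet $\Sigma$ has a finite set $Q$ of states, an initial state $q_0$, a set $F\subseteq Q$, a number $m$ of counters, and finitely many transitions $(p,\sigma,u,v,q)$. Here $p,q\in Q$, $\sigma\in\Sigma$, $u\in\{0,1\}^m$ and $v\in\mathbb N^m$.

A *computation* on a finite or infinite word $x_1x_2\dots$ is a sequence of transitions $(p_t,x_t,u_t,v_t,q_t)$ such that, at every position $t\geq 1$,

$$p_t=q_{t-1}\qquad\text{and}\qquad u_1+\dots+u_t\le v_1+\dots+v_{t-1}.\tag{$*$}$$

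The net *accepts* an infinite word if some computation on it has $q_t\in F$ infinitely often.

Thus the counters start at zero, and each transition subtracts $u$ and then adds $v$. Nets are also known as Büchi vector addition systems with states, or real-time blind counter automata. A test that a counter is positive is expressed by subtracting one and adding it back. A fixed initial counter value can be supplied by the transitions from a new initial state.

We use four published results.

- **(F1)** Some net with one counter accepts a set that is $\Sigma^1_1$-complete under continuous reductions (Finkel and Skrzypczak 2021, Section 8).
- **(F2)** It is undecidable whether a net with one counter accepts every infinite word (Böhm et al. 2017).
- **(F3)** It is $\Pi^1_2$-complete to decide whether two nets accept the same words (Finkel and Skrzypczak 2021, Section 6).
- **(F4)** The problem of whether a net with one counter has a computation on every finite word is not primitive recursive (Hofman and Totzke 2014, Theorem 3).

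We assume that $|Q|\ge2$, and that $\Sigma$ consists of all subsets of a non-empty set of external events. This can be arranged by adding a state and duplicating letters, which preserves (F1) to (F4). An infinite word is then a stream of external events at times $1,2,\dots$.

***Theorem 3.* Stacks simulate nets.** From a net $A$ one can compute a program $P(A)$ such that:

1. For every stream $x$, there is exactly one reactive model $M_x$ with external events $x$. Its actions do not depend on $x$.
2. $M_x\in\mathit{Stack}(P(A))$ if and only if $A$ accepts $x$.
3. The models and the reactive models of $P(A)$ depend only on $\Sigma$, $Q$ and $m$.

The program has no fluents, each antecedent has at most one variable, and every condition in a plan is a bare action. The theorem also holds if threads must push their plans in textual order.

**Proof Sketch:** The program is given in Figure 3. Its actions are *tick* and the members of

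$$B=\{s_p: p\in Q\}\cup\{d_1,\dots,d_m\}\cup\{k,g\}.$$

The condition $\sigma(T)$ says that the set of external events at $T$ is exactly $\sigma$.

> **Preconditions**, for all $b\in B$:
>
> $\mathit{tick}(T-1)\land\mathit{tick}(T)\to\mathit{false}$
>
> $\mathit{tick}(T)\land\neg b(T)\to\mathit{false}$
>
> $\mathit{tick}(T-1)\land\neg b(T)\to\mathit{false}$
>
> **Rules**, with one rule (R3) for each $\sigma\in\Sigma$:
>
> (R1) $\mathit{true}\to\mathit{tick}(2)\land\bigwedge_{p\ne q_0}s_p(2)$
>
> (R2) $\mathit{tick}(T)\to g(T+1)\land\mathit{tick}(T+2)$
>
> (R3) $\sigma(T)\land 1\le T\to\bigvee_{\delta\text{ reads }\sigma}\mathit{plan}_\delta(T)\lor\bigvee_p s_p(T+1)\lor\bigvee_j d_j(T+1)$
>
> (R4) $\mathit{any}(T)\land1\le T\to k(T+1)\lor\mathit{retry}(T)$
>
> (R5) $\mathit{true}\to\mathit{retry}(1)$
>
> Here $\mathit{retry}(T)$ is $g(U)\land\mathit{tick}(U+1)\land T<U$.
>
> For a transition $\delta=(p,\sigma,u,v,q)$, $\mathit{plan}_\delta(T)$ is the conjunction of:
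> - $s_p(T+1)$, and $s_r(T+2)$ for every state $r\ne q$;
> - $d_j(T+1)$ for every $j$ with $u(j)=0$;
> - for every $j$, $v(j)$ *tokens* $d_j(U)\land T+2\le U$, each with its own variable $U$;
> - $k(T+1)$, if $q\in F$.

Fig. 3: The Program $P(A)$.

In $M_x$, *tick* occurs at the positive even times, and every action of $B$ occurs at every time from 2 onwards. All these actions must be offered. A transition plan leaves out the action for its target state, so the next transition plan must supply it. A decrement leaves out $d_j$, which must be supplied by an earlier token.

At even times, $g$ can be supplied only by a *retry* attempt that then fails. A thread can make such attempts for as long as it likes, but it must eventually succeed and be replaced. A replacement leaves out $k$, which only an accepting transition can supply.

***Theorem 4.* Depth-first search has no first-order characterization.** For every program $P$, the set $\mathit{Stack}(P)$ is $\Sigma^1_1$. Moreover, with either free or textual order of plans:

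1. For some program $P$, the set $\mathit{Stack}(P)$ is $\Sigma^1_1$-complete, and therefore not Borel. It is not defined by any countable set of first-order sentences, whatever fixed auxiliary predicates on time they use.
2. It is undecidable whether the stack discipline is complete for a given program.
3. Deciding whether $\mathit{Stack}(P)=\mathit{Stack}(P')$ is $\Pi^1_2$-complete. It remains $\Pi^1_2$-hard for programs that have the same models and the same reactive models.

The models lost here are not merely models with superfluous actions. The program $P(A)$ has only one reactive model for each stream. If $A$ rejects the stream, then there is no successful stack run on that stream at all.

### 5.3 Decidable cases

The simulation uses backtracking, the requirement that threads succeed, and plans without deadlines. A plan *has a deadline* if every binding of the antecedent variables leaves it with only finitely many timings. The next theorem shows that each ingredient is needed for undecidability.

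***Theorem 5.* Three decidable cases.** The following problems are decidable.

1. Given a program, is the committed discipline complete for it?
2. Given a program, is every reactive model generated by some stack run, successful or not?
3. Given a program in which every plan has a deadline, is the stack discipline complete for it?

Problems 1 and 2 are not primitive recursive.

**Proof Sketch:** In each case, a model that cannot be generated has a finite obstruction. For problem 1, the obstruction becomes visible when each time point is annotated with the clauses that can still be made true. Threads have finitely many types, and additional threads of an existing type do no harm. A well-quasi-order argument therefore bounds the search for an obstruction.

### 5.4 Restoring completeness

Although completeness of the stack discipline cannot be tested, it can be enforced.

***Theorem 6.* Tautologies restore completeness.** From a program $P$ one can compute a program $P^+$, by adding rules that are logically valid, such that $P^+$ has the same reactive models as $P$, and the committed and stack disciplines are complete for $P^+$.

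The added rules start a new thread whenever an action is supported. In effect, they move the information held in the goal trees into the antecedents, so they need not preserve the saving in space.

## 6 Related Work

### 6.1 KELPS and Reactive ASP

Kowalski and Sadri (2016) characterize the tree discipline for the full first-order language. The incompleteness that they study separates reactive models from arbitrary models. The incompleteness studied here arises within the reactive models.

Broda, Sadri and Butler (2022) map KELPS with a finite time horizon to answer set programs. They observe that the OS can repeat the actions of a plan, and that this can produce unnecessary actions. Their mapping captures all reactive models within the horizon, so it does not distinguish between search strategies.

### 6.2 Production systems and data exchange

The principle that a rule instance should fire only once is familiar as refraction in production systems, and as the propagation history of CHR (Frühwirth 2009). Our covers are a temporal counterpart of the closed-world presolutions of data exchange (Libkin 2006), in which every fact needs a justification and each justification is used once. We do not claim that idea as new. The additional point of Theorem 2 is that covers of infinite histories satisfy a compactness property, whereas Theorem 4 rules out any Borel description once backtracking is allowed.

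### 6.3 Petri nets

Treating pending tasks as tokens is standard in the analysis of asynchronous programs (Ganty and Majumdar 2012). There, tasks share a global state, which supplies the finite control of the net. In Theorem 3 there is no such state, and the computation of the net leaves no trace in the model. Its finite control comes from the need to offer every action, much as in the textbook reduction of satisfiability to set cover.

The hardness results for nets are those of the authors cited in (F1) to (F4). Our contribution to Theorem 4 is the simulation. The final search in the proof of Theorem 5 follows the method used by Jančar, Esparza and Moller (1999) for trace inclusion of a finite system in a Petri net. It needs some preparation here, because success is not a property of finite prefixes, and because one cycle can create and move unboundedly many threads.

## 7 Conclusions and Future Work

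Storing goal trees as stacks looks like an implementation detail. For the stack discipline defined here, it replaces a first-order semantics by one that need not be Borel, already for propositional programs. Committed choice discards more information, but it has a declarative semantics and a decidable completeness problem.

We have not determined the exact degree of undecidability in Theorem 4(2). Our lower bounds rely on the freedom to wait, so they do not apply to an interpreter that must reduce every clause at the earliest opportunity. Finally, like the completeness theorem of Kowalski and Sadri, our results concern the existence of suitable choices. It would be useful to know when these choices can be made without knowledge of future events.

## References

Böhm, S., Göller, S., Halfon, S. and Hofman, P. 2017. On Büchi one-counter automata. In *STACS 2017*, LIPIcs 66, 14:1–14:13.

Broda, K., Sadri, F. and Butler, S. 2022. Reactive answer set programming. *Theory and Practice of Logic Programming* 22. arXiv:2109.10633.

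Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press, 1–11.

Finkel, O. and Skrzypczak, M. 2021. On the expressive power of non-deterministic and unambiguous Petri nets over infinite words. *Fundamenta Informaticae* 183, 243–291.

Frühwirth, T. 2009. *Constraint Handling Rules*. Cambridge University Press.

Ganty, P. and Majumdar, R. 2012. Algorithmic verification of asynchronous programs. *ACM Transactions on Programming Languages and Systems* 34(1).

Hofman, P. and Totzke, P. 2014. Trace inclusion for one-counter nets revisited. In *Reachability Problems 2014*. arXiv:1404.5157.

Jančar, P., Esparza, J. and Moller, F. 1999. Petri nets and regular processes. *Journal of Computer and System Sciences* 59, 476–503.

Kowalski, R. and Sadri, F. 2016. Programming in logic without logic programming. *Theory and Practice of Logic Programming* 16. arXiv:1601.00529.

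Libkin, L. 2006. Data exchange and incomplete information. In *PODS 2006*, 60–69.

# Appendix

We begin with two lemmas about a stack or committed thread, with the interpretation $M$ fixed.

***Lemma 1.*** Suppose that, in step 2(b) of cycle $i$, the top clause has a true timing $\theta$ from $i$. Then the thread can go on to succeed without any further clause failing, offering exactly the bare actions that $\theta$ puts after $i$. We say that it *follows* $\theta$.

***Proof.*** In each cycle $j\ge i$, reduce the conditions that $\theta$ puts at $j$. If there are none, then $\theta$ is a timing from $j+1$, so the thread can wait. Then select the bare actions that $\theta$ puts at $j+1$, if there are any. All bindings agree with $\theta$, so $\theta$ remains a true timing. Eventually no condition is left. ∎

Call a clause *sure* if all its timings are true in $M$.

***Lemma 2.*** Suppose that, in step 2(b) of cycle $i$, the top clause is sure and live at $i$. Then no clause of the thread fails from that point on, whatever choices it makes. Each bare action of the clause is subsequently offered at most once.

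***Proof.*** Take a timing from $i$. It is true, so it either provides a reduct or shows that the clause is live at $i+1$. Hence the clause does not fail. Whether the thread reduces or waits, and whether or not it makes an attempt, its top clause at the end of the cycle is sure and live at $i+1$. By induction, nothing is ever popped, so no binding is undone. ∎

### Proof of Theorem 1

A successful committed run is a successful stack run.

Under every discipline, each clause held in cycle $i$ arises from a plan of the thread by binding variables and deleting conditions that are true at times up to $i$. A solved clause therefore gives a response. For an attempt made in cycle $i$, combine the existing bindings with the timing from $i+1$ used to select it. This gives a timing of the plan whose conditions before $i+1$ are exactly the deleted ones. So every offered action is supported, and every successful run generates a reactive model.

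Conversely, let $M$ be a reactive model, and let every tree thread form all possible reducts and attempts. Consider a timing of a plan whose conditions before $i$ are true, where the trigger has time less than $i$. None of these conditions is earlier than the trigger. They are therefore deleted by successive reductions, ending no later than cycle $i-1$. In that cycle, the thread offers every bare action that the timing puts at $i$. Thus all actions of $M$ are offered. The same sequence of reductions, applied to a response, produces a solved clause. Hence $M\in\mathit{Tree}(P)$. ∎

### Proof of Theorem 2

A successful committed thread pushes one plan and never undoes a binding. Its final bindings form a response, which performs every action that the thread offered. So a successful committed run gives a cover. Conversely, given a cover, let each thread push its chosen plan and follow its chosen timing, by Lemma 1.

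Now let $M$ be a model, and suppose that for every $n$ some choice of responses performs all actions up to time $n$. Form a tree whose nodes at level $n$ are maps $f$ from the actions of $M$ up to time $n$ to triggers. We require that each trigger has a response performing all the actions that $f$ maps to it. Order the nodes by extension.

Each level is non-empty by assumption. It is finite, because an action can only be mapped to a trigger of earlier time. König's lemma gives a map $f$ on all actions whose restrictions are all nodes.

The number of actions performed by one response is bounded by the length of the longest plan. Hence $f$ maps only finitely many actions to each trigger. These all appear at some finite level, so one response performs them all. Choosing such a response for each trigger gives a cover. The converse implication is immediate.

Finally, the interpretations form a closed set. For each rule and each assignment to its antecedent variables, the property "this is not a trigger, or it has a response" is open. For each $n$, the property "finitely many distinct triggers have responses that together perform all actions up to time $n$" is also open. The set $\mathit{Commit}(P)$ is the intersection of these countably many sets, and so is $\Pi^0_2$. ∎

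### Proof of Theorem 3

**The models.** Rules (R1) and (R2) force *tick* at all positive even times. The first precondition then excludes it at odd times. The other preconditions force every action of $B$ at every time from 2 onwards.

Every interpretation with these properties is a model. Rules (R1) and (R2) clearly hold, (R3) holds by any plan $s_p(T+1)$, (R4) by $k(T+1)$, and (R5) with $U=3$. Thus a model is determined by its external events and by an arbitrary subset of $B$ at time 1.

No timing of a plan of any trigger puts an action at time 1, so this subset is empty in a reactive model. Let $M_x$ be the resulting model with external events $x$. It is reactive. The *tick* actions are supported by (R1) and (R2), the actions $s_p$, $d_j$ and $k$ by the one-action plans, and $g$ by (R5). This proves assertions 1 and 3.

For $t\ge1$, call the threads of time $t$ for (R3) and (R4) *main thread $t$* and *side thread $t$*, respectively. In $M_x$, every plan is live at the time of its trigger, and every plan other than *retry* is sure.

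**From a run to a computation.** Suppose that a stack run generates $M_x$. By Lemma 2, each main thread pushes exactly one plan.

For $t\ge1$, the actions $s_r(t+2)$ can be offered only by main threads $t$ and $t+1$. The latter offers at most one of them. Since $|Q|\ge2$, main thread $t$ offers at least one. Its plan is therefore $\mathit{plan}_{\delta_t}(t)$ for some transition $\delta_t=(p_t,x_t,u_t,v_t,q_t)$.

This plan omits $s_{q_t}(t+2)$. That action must be offered by main thread $t+1$, so $p_{t+1}=q_t$. Similarly, only main thread 1 can offer $s_{q_0}(2)$, so $p_1=q_0$.

If $u_t(j)=1$, then $d_j(t+1)$ must be offered by a token. This token belongs to a main thread $t'$ with $t'+2\le t+1$, that is, with $t'<t$. By Lemma 2, each token is offered at most once. Counting the tokens used up to time $t+1$ gives

$$u_1(j)+\dots+u_t(j)\le v_1(j)+\dots+v_{t-1}(j).$$

Hence $\delta_1\delta_2\dots$ is a computation on $x$. So far we have not assumed that the run is successful.

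Now assume that it is. Rule (R2) offers $g$ only at odd times, so $g$ at the positive even times must be offered from *retry* plans. Every thread halts, and so offers only finitely many actions. Therefore infinitely many side threads push *retry*.

Let side thread $t$ be one of them. It has not pushed $k(t+1)$ earlier, because by Lemma 2 it would never have left that plan. It does not push $k(t+1)$ later, because the *retry* plan is live at every time and is never popped. So $k(t+1)$ is offered by main thread $t$, and $q_t\in F$. Thus $A$ accepts $x$.

**From a computation to a run.** Let $\delta_1\delta_2\dots$ be a computation on $x$. For each $j$, list the tokens for $d_j$ in the plans $\mathit{plan}_{\delta_t}(t)$, in order of $t$. If $t$ is the $n$-th position with $u_t(j)=1$, give the $n$-th token the time $t+1$. By $(*)$, this token exists and belongs to a position $t'<t$, so its constraint is satisfied. Give every remaining token its earliest permitted time.

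Let main thread $t$ push $\mathit{plan}_{\delta_t}(t)$ and follow this timing. Let the threads of (R1) and (R2) follow their unique timings. These threads succeed without backtracking. Together they offer all the actions *tick*, $s_p$ and $d_j$ of $M_x$, all its actions $g$ at odd times, and $k(t+1)$ whenever $q_t\in F$.

Now suppose that $q_t\in F$ at infinitely many positions $t_1<t_2<\cdots$. Every side thread at another position $t$ pushes $k(t+1)$ and follows its timing. It remains to offer $g$ at the positive even times.

Put $t_0=1$. Let *relay 0* be the thread of (R5), and for $n\ge1$ let *relay $n$* be side thread $t_n$. Relay $n$ pushes *retry*, and does the following for each even $i$ with $t_n<i\le t_{n+1}$:

- In cycle $i-1$, it attempts $g(i)$.
- In cycle $i$, it reduces $g(i)$.
- In cycle $i+1$, the reduct fails, because $\mathit{tick}(i+1)$ is false. The attempt below it also fails. The thread waits with its plan on top, in time to attempt $g(i+2)$ in step 3 if required.

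In other cycles it waits. Once these times have been dealt with, it follows a timing in which $U$ is a later odd number, and so succeeds. The intervals $(t_n,t_{n+1}]$ contain every time from 2 onwards. Thus every action of $M_x$ is offered and every thread succeeds. This proves assertion 2.

**Textual order.** Let $N$ be the largest number of plans in a rule, and put $D=2N+2$. Modify the program as follows.

- Split each rule (R3) and (R4) into two, by adding $\mathit{tick}(T)$ or $\neg\mathit{tick}(T)$ to the antecedent. Put $h=0$ in the first and $h=1$ in the second, so that $T+h$ is even.
- In the $n$-th plan of each of these rules, replace $T$ by $T+D$. Then add the *guard* $\mathit{tick}(V)\land T+h+2n\le V\le T+h+2n+1$.
- In (R1), replace each $s_p(2)$ by $s_p(D+2)$, and add all actions of $B$ at times $2,\dots,D+1$.

Every guard is true at the first of its two times and false at the second. The models and reactive models are unchanged, with the early actions now supported by (R1).

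All guard times are at most $T+D$, and so precede the other conditions of their plans. A thread can pass a guard by reducing it at the first time. Alternatively it can wait, in which case the plan fails at the second time, one cycle before the first time of the next guard. Thus a thread can reach and enter any plan it chooses, although it pushes the plans in textual order.

In a successful run, every main and side thread passes some guard. Before doing so, it offers nothing except *tick*. Afterwards its top clause is the original plan shifted by $D$. This clause is either sure or a *retry* plan, so it is never popped. Both directions above therefore apply with the actions of the main and side threads shifted by $D$, and with relay 0 responsible for the even times up to $t_1+D$. ∎

### Proof of Theorem 4

A run can be coded by a sequence $\rho$ of natural numbers. The statement "$\rho$ is a successful stack run of $P$ that generates $M$" is arithmetical in $\rho$ and $M$, uniformly in $P$. Hence $\mathit{Stack}(P)$ is $\Sigma^1_1$, uniformly in $P$. It follows that equality of two such sets is a $\Pi^1_2$ statement.

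For assertion 1, take $A$ from (F1). By Theorem 3, the continuous map $x\mapsto M_x$ reduces the set accepted by $A$ to $\mathit{Stack}(P(A))$. This set is therefore $\Sigma^1_1$-complete, and so not Borel. On the other hand, a first-order sentence with fixed auxiliary predicates defines a Borel set, because quantifiers over time give countable unions and intersections. A countable set of such sentences also defines a Borel set.

For assertion 2, the stack discipline is complete for $P(A)$ exactly when $A$ accepts every stream. Apply (F2).

For assertion 3, take two nets $A$ and $A'$ over the same alphabet. By renaming states and adding unused states and counters, give them the same $Q$ and $m$. Then $P(A)$ and $P(A')$ have the same models and reactive models. Their sets $\mathit{Stack}$ are equal exactly when the nets accept the same words. Apply (F3). ∎

### Proof of Theorem 5

We treat the three problems together, using the committed discipline for problem 1 and the stack discipline for the others.

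**Reduction to finite runs.** Fix a reactive model $M$. A *run up to $n$* consists of the choices of all threads in cycles $0,\dots,n$, such that every action of $M$ up to time $n+1$ is offered. Define *good* runs as follows.

- For problem 1, no thread has failed, and at the end of each cycle $i\le n$ the top clause of every unhalted thread has a true timing from $i+1$.
- For problem 2, every run up to $n$ is good.
- For problem 3, no thread has failed.

We claim that $M$ is generated in the manner required by the problem if and only if there is a good run up to every $n$.

Necessity is immediate for problems 2 and 3. For problem 1, the final bindings of a successful thread supply the required true timings.

For sufficiency, there are only finitely many runs up to each $n$. König's lemma gives an infinite run that generates $M$ and has only good prefixes. This settles problem 2.

In problem 3, the plans of a thread have finitely many timings. From some cycle on, no clause derived from them is live, and a thread that had not halted would fail. So every thread succeeds.

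In problem 1, each reduction deletes a condition and each selection binds a variable. A thread that never halts therefore keeps the same clause from some cycle on, and offers nothing more. This clause has a true timing from the next cycle. Let the thread follow that timing instead, by Lemma 1. Doing this for all such threads removes no offers, and makes the run successful. This proves the claim.

**Types.** Add to every clause a variable bound to 0. All constraints can then be written as $T\le U+c$, with $|c|\le K$ for a constant $K$ of the program.

At the start of cycle $i$, all bound values are at most $i$. The *type at $i$* of a clause derived from an antecedent or a plan records:

- its origin, its remaining conditions, and which variables are bound;
- which constraints of its rule between bound variables are true;
- the *age* $\min(i-z,K+1)$ of each bound variable, where $z$ is its value.

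There are finitely many types. A constraint between a variable of age $K+1$ and a variable placed at $i$ or later has a truth value that is independent of their exact values. Hence the type determines the timings from $i$, measured relative to $i$.

The type and $M_i$ therefore determine whether the clause is live at $i+1$, which reductions and selections are possible, and the types of the results. All of this is computable, by solving systems of difference constraints.

The type of a thread consists of the sequence of types on its stack and the types of its unused plans. Stacks have bounded height, so there are finitely many thread types.

To account for step 1, call a *residue* an antecedent with at least one condition, or an unsolved clause obtained from one by reductions in earlier cycles. In cycle $i$, every residue is retained, and also yields each of its reducts once. The solved reducts correspond one-to-one to the triggers of time $i$ for these antecedents. Their types determine the types of the new threads. The threads for the antecedent *true* are present from the start.

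**Configurations.** A *configuration* is the vector that counts the residues and the unhalted threads of each type at the start of a cycle. Let $\lambda_i$ consist of $M_i$, the actions in $M_{i+1}$, and the set of clause types that have a true timing from $i+1$. These letters belong to a finite alphabet.

The configurations that can follow a configuration $\gamma$ in cycle $i$ of a good run depend only on $\gamma$ and $\lambda_i$. They form a finite, computable set. For a word $w$ of such letters, let $X(w)$ be the set of configurations reachable along $w$ from the initial configuration. There is a good run up to $n$ exactly when $X(\lambda_0\dots\lambda_n)\neq\emptyset$.

Write $\gamma\preceq\gamma'$ if $\gamma\le\gamma'$ componentwise and both vectors have the same zero entries. Suppose that $\gamma\preceq\gamma'$ and that $\gamma$ has a successor $\eta$ on some letter. Then $\gamma'$ has a successor $\eta'\succeq\eta$ on that letter. To obtain it, let each additional thread copy a thread of the same type. Each additional residue yields the same types as an existing residue, and the threads that it starts can copy theirs. The offered actions are the same, and the step remains good.

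By Dickson's lemma, $\preceq$ is a well-quasi-order. For finite sets of configurations, write $X\preceq Y$ if every element of $X$ is below some element of $Y$. This is a well-quasi-order by Higman's lemma. By the copying argument, for all words $w'$, $w$ and $y$:

$$\text{if } X(w')\preceq X(w)\text{ and } X(wy)=\emptyset,\text{ then } X(w'y)=\emptyset.\tag{$**$}$$

**The algorithm.** The causal theory, the rules, the support of actions, and the correctness of the extra components of $\lambda_i$ are all expressible in first-order logic over $(\mathbb N,<)$ with unary predicates. By the theorem of Büchi (1962), we can compute a Büchi automaton for the sequences $\lambda_0\lambda_1\dots$ that arise from reactive models. From it we compute a deterministic finite automaton for the set $W$ of their finite prefixes. The answer to the problem is yes exactly when $X(w)\ne\emptyset$ for every $w\in W$.

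Explore $W$ from the empty word, adding one letter at a time. Answer no if some $X(w)$ is empty. Do not extend $w$ if it has a proper prefix $w'$ that reaches the same automaton state and satisfies $X(w')\preceq X(w)$. Every branch is finite, by the well-quasi-order property, so the search terminates by König's lemma. If it finds no empty set, answer yes.

For correctness, suppose that some word of $W$ has an empty set of configurations, and take a shortest one. If the search stopped at a proper prefix $w$ of it because of $w'$, write the word as $wy$. Then $w'y\in W$, and $X(w'y)=\emptyset$ by $(**)$. This contradicts minimality. Hence the search answers no.

**The lower bound.** Delete from Figure 3 the rules (R4) and (R5), the preconditions for $k$ and $g$, and all other occurrences of these two actions. As before, there is exactly one reactive model $M_x$ for each stream $x$.

The proof of Theorem 3 shows that every stack run generating $M_x$, successful or not, gives a computation of $A$ on $x$. It also shows that every computation on $x$ gives a successful run without backtracking. For this program, problems 1 and 2 therefore both ask whether $A$ has a computation on every infinite word. By König's lemma, this holds exactly when it has a computation on every finite word. Apply (F4). ∎

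### Proof of Theorem 6

Take a rule, one of its plans, and a bare action $a(U)$ of that plan, where $U$ is an existential variable. Partition the existential variables of the plan into sets $Y$ and $Z$, with $U\in Z$. With a new variable $T$, form the conjunction of:

- the antecedent, and $\mathit{any}(T)$;
- the conditions of the plan whose timestamps are not in $Z$;
- all constraints of the plan, and $U=T+1$;
- $V\le T$ for every antecedent variable $V$ and every $V\in Y$;
- $T+1\le V$ for every $V\in Z$.

The variables in $Z$ occur only in constraints. Eliminate them one at a time, by requiring each lower bound of the variable to be at most each upper bound. This is exact over the integers, and preserves the form of the constraints. Discard the result if its constraints are unsatisfiable. Otherwise call it *support*, and add the logically valid rule

$$\mathit{support}\to a(T+1)\lor\neg a(T+1).$$

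Let $P^+$ result from doing this in all possible ways.

An action $a(i)$ is supported by $P$ exactly when some added rule for $a$ has a trigger of time $i-1$. In one direction, take $Y$ to be the existential variables that the supporting timing puts before $i$. In the other, restore values for the eliminated variables to obtain a supporting timing.

An added rule supports $a(i)$ only if it has such a trigger. Hence $P$ and $P^+$ have the same reactive models.

Given one of these models, choose an arbitrary response for every trigger of $P^+$. Each action $a(i)$ of the model has a trigger of time $i-1$ for an added rule. The only response to that trigger performs $a(i)$. The chosen responses therefore form a cover, and Theorems 2 and 1 give the result. ∎
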